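# Adaptive Gaussian sums and DP-SGD: linear leakage bounds that hold for every prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure differential privacy limits the leakage about a database to a fixed amount per individual, whatever the prior. The relaxed notions used for Gaussian noise do not: under a correlated prior they allow the whole database to be recovered. We show that this cannot happen for adaptively chosen sums released with Gaussian noise. This class includes differentially private stochastic gradient descent (DP-SGD) with Poisson sampling.

Consider $u$ records from a finite set $V$, an integer order $\alpha$, and the log-moment $\Lambda(\alpha)$ computed by the usual privacy accountant. We prove that the output density is everywhere at most $e^{u\Lambda(\alpha)/\alpha}$ times that of a simulator which sees each record with probability $1/\alpha$. Hence, for every prior, the min-entropy leakage is at most $u(\ln|V|+\Lambda(\alpha))/\alpha$. DP-SGD meets this bound asymptotically, for suitable gradients and growing $V$.

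We also bound, for every prior, what the output reveals about the average individual beyond a random sample of the others. For independent records we show that the single-record reconstruction bound multiplies across individuals. Finally, for Gaussian sums without sampling and large $V$, we determine the maximal Shannon leakage to first order, and show that duplicated records attain it.

## 1 Prologue

ElSalamouny, Chatzikokolakis and Palamidessi [1] view a private mechanism as a noisy channel, and ask which statements about it are robust to the choice of the prior. Their method is to express a prior as a non-negative combination of a few canonical vectors, for which the answer is known. The present paper uses a similar device for channels that violate the constraints of [1]. We bound each row of the channel by a non-negative combination of the rows of an auxiliary channel, in which most individuals are absent.

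## 2 Introduction

Suppose that a database holds $u$ records from a finite set $V$. If a mechanism is $\epsilon$-differentially private, its min-entropy leakage is at most
$$u\ln\frac{|V|e^\epsilon}{|V|-1+e^\epsilon}\tag{1}$$
for every prior [1–3]. Validity for every prior is essential, because real records are correlated, and correlations can defeat the intuitive meaning of differential privacy [4].

Many algorithms in use today are outside the scope of (1). They compute a long adaptive sequence of sums, and add Gaussian noise to each. The main example is DP-SGD [5], where each sum ranges over a secret random batch. Their privacy is expressed by Rényi divergences, or by approximate differential privacy.

For *independent* records these notions give linear bounds on the mutual information [6] and on the approximate max-information [7]. Linear bounds specific to DP-SGD, again for independent records, were recently proved in [8]. For arbitrary priors the general bound is quadratic in $u$ [6], and so becomes vacuous on large databases. There are indeed private mechanisms that reveal almost everything [6, 9].

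The situation is similar for reconstruction attacks. The bounds of [10, 11] concern one record, and an adversary who knows all the others. For pure privacy and independent records the bounds for different individuals multiply [12], whereas the relaxed notions allow all individuals to be exposed together.

These difficulties come from summarizing an algorithm by its privacy parameters. We show that DP-SGD does not suffer from them, and that the number already reported by its accountant controls the leakage about the entire database.

The closest earlier result is due to Fitzsimons [13]. In order to release queries under pure privacy, he considers a sequence of exponential mechanisms with linear scores. He bounds its likelihood by the likelihoods of sparse surrogate databases, using Maurey's empirical method. His estimate for Hamming balls, taken at radius $u$, gives Corollary 1 below for that algorithm, up to a constant. When there is no sampling, our Theorem 1 is a form of his lemma. His argument uses the explicit shape of the log-likelihood, which is lost when the batches are hidden. We replace it by a one-record inequality which survives the mixture over batches and has the exact constant of the accountant.

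**Contributions**

- We define *additive mechanisms*. They include adaptive Gaussian sums and exponential mechanisms with additive scores, where individuals decide secretly and independently in which rounds to take part. We prove that they are dominated pointwise by a simulator that sees only a random sample of the records (Theorem 1).
- For additive mechanisms and every prior, we deduce bounds on the utility for every non-negative gain function, on the min-entropy leakage, and on the information about the average individual (Theorems 2–4).
- For additive mechanisms and independent records, we prove a product inequality (Theorem 5). It gives exponential tail bounds for reconstruction and for overfitting.
- For Gaussian sums without sampling, we bound the Shannon leakage about the database by the leakages about single records (Theorem 6).
- We show that Theorems 3 and 6 are asymptotically exact and that Theorem 4 has the right order. We also show that Theorems 3–5 do not follow from Rényi privacy alone.

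*Plan of the paper.* Section 3 introduces the model, and Section 4 proves the domination theorem. Section 5 derives the upper bounds, and Section 6 discusses their tightness. Section 7 instantiates them, and Section 8 concludes.

## 3 Preliminaries

All logarithms are natural. We write $D$ for the Kullback–Leibler divergence, $\mathrm{kl}(a\|b)$ for the divergence between coins of bias $a$ and $b$, and $H$ and $I$ for Shannon entropy and mutual information.

### 3.1 Utility and leakage

Let $V$ be finite with $|V|\ge2$, and let $\mathcal X=V^u$ be the set of databases. A mechanism $K$ assigns to each $x\in\mathcal X$ a probability density $K(x)(z)$ on an output space $\mathcal Z$. Given a prior $\pi$, we write $X$ for the random database and $Z$ for the output.

A *gain function* is a map $g:\mathcal X\times\mathcal Y\to[0,\infty)$, where $\mathcal Y$ is a finite set of guesses [14]. The expected gain under the best remap is
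$$\mathcal U_g(K,\pi)=\int\max_y\sum_x\pi_x\,K(x)(z)\,g(x,y)\,dz .$$
For the binary gain, which rewards guessing the entire database, we omit the subscript. The *min-entropy leakage* [15] is
$$\mathcal L(K,\pi)=\ln\frac{\mathcal U(K,\pi)}{\max_x\pi_x}.$$

### 3.2 Additive mechanisms

Our mechanisms run for $T$ rounds and publish the whole transcript $z=(z_1,\dots,z_T)$. Before round $t$, the history $z_{<t}$ determines a positive base density $b_t$ for the next output. It also determines a real *score* function $s_{ti}(v,\cdot)$ for each individual $i$ and value $v$. This dependence on the history is arbitrary (measurable), and we leave it implicit.

Suppose that individual $i$ has value $x_i$ and a *weight vector* $w_i\in[0,\infty)^T$. Then $z_t$ is drawn with density proportional to
$$b_t(z_t)\,\exp\Big(\sum_i w_{it}\,s_{ti}(x_i,z_t)\Big).\tag{2}$$
We assume that (2) is integrable for all real weights. Note that the value $x_i$ plays no role when $w_i=0$.

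**Definition 1 (additive mechanism).** *Let $P$ be a finitely supported distribution on $[0,\infty)^T$. The* additive mechanism *with participation law $P$ draws $w_1,\dots,w_u$ independently from $P$, keeps them secret, and outputs the transcript generated by (2).*

Let $\tau_{ti}(v)$ be the supremum of the variance of $s_{ti}(v,\cdot)$ under (2), taken over all non-negative weights and all databases with $x_i=v$. It depends on the history, and we assume that it is finite. We fix a real function $\Gamma$ such that
$$\sum_t w_t\,w'_t\,\tau_{ti}(v)\le\Gamma(w,w')\tag{3}$$
for all $i$ and $v$, all transcripts, and all $w,w'$ in the support of $P$.

**Definition 2 (log-moment).** *For an integer $\alpha\ge1$ and independent $w^1,\dots,w^\alpha\sim P$, let*
$$\Lambda(\alpha)=\ln\mathbb E\exp\sum_{j<k}\Gamma(w^j,w^k).$$

If all weights are equal to 1, we say that the mechanism is *without sampling*. In this case we write $\Gamma=2\rho$ and call $\rho>0$ the *budget*, so that $\Lambda(\alpha)=\alpha(\alpha-1)\rho$.

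*Example 1 (Gaussian sums).* Let $z_t=\sum_if_{ti}(x_i)+N_t$, where $N_t$ is a standard Gaussian vector and the functions $f_{ti}$ depend on the history. This is (2) with Gaussian $b_t$ and $s_{ti}(v,z_t)=\langle f_{ti}(v),z_t\rangle$. Hence $\tau_{ti}(v)=\|f_{ti}(v)\|^2$. The mechanism has budget $\rho$ if $\sum_t\|f_{ti}(v)\|^2\le2\rho$ for all $i$, $v$ and transcripts.

*Example 2 (DP-SGD).* In each round, every individual joins the batch independently with probability $q$. The gradients in the batch are clipped to norm 1 and summed, and Gaussian noise of standard deviation $\sigma$ is added. The weights are independent Bernoulli variables and $\tau_{ti}\le1/\sigma^2$. Taking $\Gamma(w,w')=\langle w,w'\rangle/\sigma^2$ gives
$$\Lambda(\alpha)=T\ln\sum_{k=0}^{\alpha}\binom\alpha k q^k(1-q)^{\alpha-k}e^{k(k-1)/(2\sigma^2)}.\tag{4}$$
This is exactly the quantity computed by the Rényi accountant [5, 16], which reports $\Lambda(\alpha)/(\alpha-1)$ as the privacy parameter of order $\alpha$. Nothing is assumed about the loss function or the dimension.

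## 4 Domination by a sample

In this section and the next, $K$ is an additive mechanism, $\alpha\ge1$ is an integer, and $\Lambda=\Lambda(\alpha)$. We shall compare an individual with a mixture of two others, one absent and one who counts roughly $\alpha$ times.

**Definition 3 (boosted participation).** *The law $P^*$ is the distribution of $w^1+\dots+w^\alpha$, when the tuple $(w^1,\dots,w^\alpha)$ is drawn with probability*
$$e^{-\Lambda}\exp\Big(\sum_{j<k}\Gamma(w^j,w^k)\Big)\prod_jP(w^j).$$

We call an individual *absent*, *ordinary* or *boosted* according to whether her weight vector is 0, is drawn from $P$, or is drawn from $P^*$. A *background* for $i$ is any finitely supported distribution of the values and weights of the other individuals. It is sampled independently of the weights of $i$.

**Lemma 1 (one-record inequality).** *Fix $i$, a value $v$, and a background for $i$. Let $F_\circ$, $F_v$ and $F_v^*$ be the densities of the transcript when $i$ is absent, ordinary with value $v$, and boosted with value $v$, respectively. Then, for every $z$,*
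$$F_v(z)^\alpha\le e^{\Lambda}\,F_\circ(z)^{\alpha-1}F^*_v(z).\tag{5}$$

*Proof.* Fix $z$. This fixes all the histories, and therefore all the scores. We first fix also the values and weights $\xi$ of the other individuals. Let $f_\xi(w)>0$ be the density of $z$ when $i$ has value $v$ and weights $w$. By (2),
$$r_\xi(w):=\frac{f_\xi(w)}{f_\xi(0)}=\exp\sum_t\big(w_t\,s_{ti}(v,z_t)-\psi_t(w_t)\big).$$
Here $\psi_t(c)$ is the change in the logarithm of the normalizing constant of (2) when the weight of $i$ goes from 0 to $c$.

We have $\psi_t(0)=0$. Moreover $\psi_t''(c)$ is the variance of the score, which is at most $\tau=\tau_{ti}(v)$ for $c\ge0$. Thus $\tau c^2/2-\psi_t(c)$ is convex on $[0,\infty)$ and vanishes at 0, so it is superadditive. For $c_1,\dots,c_\alpha\ge0$ this reads
$$\psi_t\Big(\sum_jc_j\Big)-\sum_j\psi_t(c_j)\le\tau\sum_{j<k}c_jc_k .$$
Summing over $t$ and using (3), we obtain, for $w^1,\dots,w^\alpha$ in the support of $P$,
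$$\prod_jr_\xi(w^j)\le\exp\Big(\sum_{j<k}\Gamma(w^j,w^k)\Big)\;r_\xi\Big(\sum_jw^j\Big).$$
We average over independent $w^j\sim P$. By Definition 3,
$$\big(\mathbb E_P\,r_\xi\big)^\alpha\le e^\Lambda\,\mathbb E_{P^*}r_\xi .\tag{6}$$

Now let $\nu$ be the background reweighted by $f_\xi(0)/F_\circ(z)$. It is a probability distribution on the possible $\xi$, and
$$\frac{F_v(z)}{F_\circ(z)}=\mathbb E_\nu\mathbb E_P\,r_\xi,\qquad\frac{F^*_v(z)}{F_\circ(z)}=\mathbb E_\nu\mathbb E_{P^*}r_\xi .$$
Jensen's inequality and (6) give
$$\Big(\frac{F_v(z)}{F_\circ(z)}\Big)^\alpha\le\mathbb E_\nu\big(\mathbb E_P\,r_\xi\big)^\alpha\le e^\Lambda\,\frac{F_v^*(z)}{F_\circ(z)},$$
which is (5). □

Dividing (5) by $F_\circ^{\alpha-1}$ and integrating gives the usual Rényi bound for adding one record. The lemma says more, because $F_v^*$ is again the output of a mechanism of the same form. It can therefore be applied to one individual after another.

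For a set $S$ of individuals, let $x_S$ denote $S$ together with the values of its members. Let $K^*(x_S)$ be the density of the transcript when the members of $S$ are boosted, independently and with these values, and everybody else is absent. We write $S_\theta$ for a random set that contains each individual independently with probability $\theta$.

**Theorem 1 (domination).** *Let $S=S_{1/\alpha}$. For every database $x$ and every transcript $z$,*
$$\ln K(x)(z)\le\frac{u\Lambda}\alpha+\mathbb E_S\ln K^*(x_S)(z).\tag{7}$$
*In particular, $K(x)(z)\le e^{u\Lambda/\alpha}\,\mathbb E_SK^*(x_S)(z)$.*

*Proof.* Let $G_i$ be the density of $z$ when each $j\le i$ is boosted if $j\in S$ and absent otherwise, while each $j>i$ is ordinary. All values are given by $x$. Then $G_0=K(x)(z)$ and $G_u=K^*(x_S)(z)$.

Condition on $S\cap\{1,\dots,i-1\}$, which determines a background for $i$. We have $G_{i-1}=F_{x_i}(z)$. Also, $G_i$ equals $F^*_{x_i}(z)$ with probability $1/\alpha$, and $F_\circ(z)$ otherwise. Taking logarithms in (5) therefore yields
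$$\mathbb E\ln G_{i-1}\le\frac\Lambda\alpha+\mathbb E\ln G_i .$$
Summing over $i$ proves (7). The last claim follows from the concavity of the logarithm. □

The theorem involves no prior and no exceptional set of transcripts. This is why the bounds that follow are robust to correlations.

## 5 Upper bounds for utility and leakage

### 5.1 Utility

Let $E_\theta$ be the mechanism that publishes $x_{S_\theta}$ in the clear.

**Theorem 2 (utility upper bound).** *For every prior $\pi$ and every gain function $g$,*
$$\mathcal U_g(K,\pi)\le e^{u\Lambda/\alpha}\;\mathcal U_g(E_{1/\alpha},\pi).$$

*Proof.* By Theorem 1, the integrand in the definition of $\mathcal U_g(K,\pi)$ is at most
$$e^{u\Lambda/\alpha}\,\mathbb E_S\sum_{a\in V^S}K^*(a)(z)\;\max_y\sum_{x:\,x_S=a}\pi_x\,g(x,y).$$
Each $K^*(a)$ integrates to 1, and the remaining expectation is $\mathcal U_g(E_{1/\alpha},\pi)$. □

### 5.2 Min-entropy leakage

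We now obtain the counterpart of (1).

**Theorem 3 (leakage upper bound).** *Let $\ell=(\ln|V|+\Lambda)/\alpha$. There is a probability density $Q$ such that $K(x)(z)\le e^{u\ell}Q(z)$ for all $x$ and $z$. Consequently, for every prior $\pi$,*
$$\mathcal L(K,\pi)\le u\,\frac{\ln|V|+\Lambda(\alpha)}{\alpha}.$$
*The same bound holds for $I(X;Z)$.*

*Proof.* With $S=S_{1/\alpha}$, define $Q=\mathbb E_S\,|V|^{-|S|}\sum_{a\in V^S}K^*(a)$. This is a mixture of probability densities. Since $\mathbb E|S|=u/\alpha$, we can rewrite (7) as
$$\ln K(x)(z)\le u\ell+\mathbb E_S\ln\big(|V|^{-|S|}K^*(x_S)(z)\big).$$
By concavity, the last term is at most $\ln Q(z)$. It follows that $\mathcal U(K,\pi)\le e^{u\ell}\max_x\pi_x$, and that $I(X;Z)\le\sum_x\pi_xD(K(x)\|Q)\le u\ell$. □

**Corollary 1.** *If $K$ is without sampling and has budget $\rho$, then $\mathcal L(K,\pi)\le2u\sqrt{\rho\ln|V|}$ for every prior $\pi$.*

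*Proof.* Here $\ell=\ln|V|/\alpha+(\alpha-1)\rho$. Take $\alpha=\lceil\sqrt{\ln|V|/\rho}\,\rceil$. □

Budgets add up over the rounds, so this bound grows as the square root of the number of queries.

Theorem 3 also validates inference after selection on dependent data. Suppose that the transcript is used to choose a set $B(z)$ of databases with $\pi(B(z))\le\beta$. Then $\Pr[X\in B(Z)]\le e^{u\ell}\beta$, whatever $\pi$ is.

### 5.3 The leakage about individuals

Under a correlated prior, a useful mechanism may have to reveal something about individuals, since it reveals facts about the population. As in zero-knowledge privacy [17], we let a random sample stand for such facts. We then ask what the transcript adds to it.

Let $\alpha\ge2$. The *reference sample* $S$ is obtained by drawing $\theta$ uniformly from $[1/\alpha,2/\alpha]$ and taking $S_\theta$, independently of $(X,Z)$. An adversary who targets $i$ is given $W_i=X_{S\setminus\{i\}}$, the sampled records of the *other* individuals.

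Fix gain functions $g_i:V\times\mathcal Y\to[0,1]$, where $g_i$ is evaluated on $X_i$ and a guess. Let $\kappa$ be the average over $i$ of the best expected gain achievable from $W_i$. Let $\gamma$ be the same average when $Z$ is available too.

**Theorem 4 (the average individual).** *For every prior and every integer $\alpha\ge2$,*
$$\frac1u\sum_iI(X_i;Z\mid W_i)\le\Lambda(\alpha).$$
*Consequently $\mathrm{kl}(\gamma\|\kappa)\le\Lambda(\alpha)$, and $\gamma-\kappa\le\sqrt{\Lambda(\alpha)/2}$.*

*Proof.* For a fixed set $A$ let $h(A)=I(X;Z\mid X_A)$, and put $J(\theta)=\mathbb E\,h(S_\theta)$. Replacing the conditional law of $Z$ given $X_A$ by another kernel can only increase the divergence. Hence
$$h(A)\le\mathbb E\ln\frac{K(X)(Z)}{K^*(X_A)(Z)} .$$
Averaging over $A=S_{1/\alpha}$ and applying (7), we get $J(1/\alpha)\le u\Lambda/\alpha$.

The next step is the pinning argument of [18]. By the chain rule, $h(A)-h(A\cup\{i\})=I(X_i;Z\mid X_A)$ for $i\notin A$. Differentiating the polynomial $J$ thus gives
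$$-J'(\theta)=\sum_iI\big(X_i;Z\mid X_{S_\theta\setminus\{i\}}\big).$$
We average over $\theta\in[1/\alpha,2/\alpha]$ and use $J\ge0$:
$$\sum_iI(X_i;Z\mid W_i)=\alpha\big(J(1/\alpha)-J(2/\alpha)\big)\le u\Lambda .$$

For the second claim, draw $i$ uniformly. Compare the law of $(i,X_i,W_i,Z)$ with the law in which $Z$ is redrawn given only $(i,W_i)$. By the first claim, their divergence is at most $\Lambda$. In both cases, apply the optimal guessing rule and toss a coin whose bias is the resulting gain.

Under the first law the coin has bias $\gamma$. Under the second, the guess is a randomized function of $(i,W_i)$, so the bias is some $\kappa'\le\kappa\le\gamma$. By data processing, $\mathrm{kl}(\gamma\|\kappa)\le\mathrm{kl}(\gamma\|\kappa')\le\Lambda$. Pinsker's inequality concludes the proof. □

The bound does not depend on $u$ or on $|V|$. Without sampling it gives $\gamma-\kappa\le\alpha\sqrt{\rho/2}$. This is the order that group privacy would give if the population consisted of independent families of size $\alpha$. So, relative to the sample and on average, no pattern of correlation is worse than such families.

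### 5.4 Independent records

For product priors, Lemma 1 gives a stronger conclusion.

**Theorem 5 (product inequality).** *Let $\pi=\pi_1\otimes\dots\otimes\pi_u$, let $\alpha\ge2$, and put $\alpha'=\alpha/(\alpha-1)$. For each $i$ in a set $A$, let $g_i:V\times\mathcal Z\to[0,\infty)$ be measurable, with*
$$\Big(\sum_v\pi_i(v)\,g_i(v,z)^{\alpha'}\Big)^{1/\alpha'}\le c_i\quad\text{for all }z .$$
*Then*
$$\mathbb E\prod_{i\in A}g_i(X_i,Z)\le\prod_{i\in A}e^{\Lambda/\alpha}c_i .$$

*Proof.* Say that $i$ is a *dummy* if she is absent with probability $1-1/\alpha$, and is otherwise boosted with a fresh value drawn from $\pi_i$. Fix $z$ and a background for $i$. We apply Hölder's inequality, then (5), then the inequality of arithmetic and geometric means:
$$\begin{aligned}\sum_v\pi_i(v)g_i(v,z)F_v(z)&\le c_i\Big(\sum_v\pi_i(v)F_v(z)^\alpha\Big)^{1/\alpha}\\&\le c_i\,e^{\Lambda/\alpha}F_\circ(z)^{1-1/\alpha}\Big(\sum_v\pi_i(v)F^*_v(z)\Big)^{1/\alpha}\\&\le c_i\,e^{\Lambda/\alpha}\Big[\big(1-\tfrac1\alpha\big)F_\circ(z)+\tfrac1\alpha\sum_v\pi_i(v)F_v^*(z)\Big].\end{aligned}$$
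The bracket is the density of $z$ when $i$ is a dummy.

The expectation to be bounded is the integral over $z$ of $\sum_x\pi_x\,K(x)(z)\prod_{i\in A}g_i(x_i,z)$. For fixed $z$, we sum out the coordinates in $A$ one at a time, keeping the remaining values fixed. Each step costs a factor $c_ie^{\Lambda/\alpha}$ and turns one individual into a dummy, who then belongs to the background. What is left at the end is a probability density in $z$. □

**Corollary 2 (reconstruction).** *Let the records be independent and let $\alpha\ge2$. Suppose that an attack succeeds on $i$ when $X_i\in R_i(Z)$, where $\pi_i(R_i(z))\le p_0$ for all $i$ and $z$. Put $p=e^{\Lambda/\alpha}p_0^{1-1/\alpha}$. Then the attack succeeds on all members of a given set $A$ with probability at most $p^{|A|}$. For $p\le\beta\le1$, it succeeds on at least $\beta u$ individuals with probability at most $e^{-u\,\mathrm{kl}(\beta\|p)}$.*

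*Proof.* The first claim is Theorem 5 for indicator functions. Let $N$ be the number of successes and let $c\ge0$. Expanding the product over individuals gives
$$\mathbb E(1+c)^N\le\sum_A(cp)^{|A|}=(1+cp)^u .$$
The right side is the generating function of a binomial variable, so Chernoff's bound applies. □

For $|A|=1$ this has the form of the Rényi bound of [10]. The corollary shows that it multiplies across individuals without loss.

**Corollary 3 (overfitting).** *Let the records be independent and let $\phi:V\times\mathcal Z\to[0,1]$ be measurable. Put $\bar\phi_i(z)=\sum_v\pi_i(v)\phi(v,z)$. Then, for $a>0$,*
$$\Pr\Big[\frac1u\sum_i\big(\phi(X_i,Z)-\bar\phi_i(Z)\big)\ge a\Big]\le\exp\Big(-u\big(a^2-\Lambda(2)/2\big)\Big).$$

*Proof.* Take $\alpha=2$ and $g_i=e^{2a(\phi-\bar\phi_i)}$. By Hoeffding's lemma we may choose $c_i=e^{a^2}$. Apply Theorem 5 and Markov's inequality. □

### 5.5 Shannon leakage of Gaussian sums

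For Gaussian sums without sampling, a different argument gives the exact constant for Shannon leakage. It combines a discrete form of the innovations method [19] with the selection bound of [20].

**Theorem 6 (Shannon leakage).** *Let $K$ be as in Example 1, with budget $\rho$. For every prior,*
$$I(X;Z)\le\sum_i\sqrt{\rho\,I(X_i;Z)}\le u\sqrt{\rho\ln|V|}.$$

*Proof.* Replace round $t$ by $n$ sub-rounds, each with functions $f_{ti}/\sqrt n$ and fresh noise. Recover $z_t$ as the sum of their outputs divided by $\sqrt n$. Given the recovered transcript, the rest of the refined transcript is independent of $X$. So the budget and all the mutual informations are unchanged. From now on $Z$ is the refined transcript, $K$ is the refined mechanism, and $s$ ranges over the $nT$ sub-rounds.

Put $m_s=\sum_if_{si}(X_i)$ and $\bar m_s=\mathbb E[m_s\mid Z_{<s}]$. Let $Q$ be the law on transcripts under which $z_s$, given the past, is Gaussian with mean $\bar m_s$ and identity covariance. By the chain rule,
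$$I(X;Z)\le\mathbb E\,D(K(X)\|Q)=\tfrac12\sum_s\mathbb E\|m_s-\bar m_s\|^2.\tag{8}$$

We first show that $\delta_n=D(\mathrm{law}(Z)\|Q)$ tends to 0. Given the past, let $\Delta,\Delta'$ be independent copies of $m_s-\bar m_s$. The $\chi^2$-divergence of the conditional law of $Z_s$ from its conditional law under $Q$ is $\mathbb E\,e^{\langle\Delta,\Delta'\rangle}-1$. The exponent has mean 0 and is bounded in absolute value by $8u^2\rho/n$. Therefore
$$\delta_n\le nT\big(\cosh(8u^2\rho/n)-1\big)\to0 .$$

Next define $M_{iv}=\sum_s\langle f_{si}(v),Z_s-\bar m_s\rangle$. Under $Q$, the variable $\exp\big(cM_{iv}-\frac{c^2}2\sum_s\|f_{si}(v)\|^2\big)$ has mean 1. Hence $\mathbb E_Qe^{cM_{iv}}\le e^{c^2\rho}$ for all $c>0$.

The divergence of the law of $(X_i,Z)$ from $\mathrm{law}(X_i)\otimes Q$ equals $I(X_i;Z)+\delta_n$. The Donsker–Varadhan inequality thus gives $c\,\mathbb EM_{iX_i}\le I(X_i;Z)+\delta_n+c^2\rho$. Optimizing over $c$,
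$$\mathbb EM_{iX_i}\le2\sqrt{\rho\,(I(X_i;Z)+\delta_n)}.\tag{9}$$

On the other hand, the noise $Z_s-m_s$ is centred and independent of $X$ and the past. So
$$\sum_i\mathbb EM_{iX_i}=\sum_s\mathbb E\langle m_s,m_s-\bar m_s\rangle=\sum_s\mathbb E\|m_s-\bar m_s\|^2 .$$
By (8), this is at least $2I(X;Z)$. We combine it with (9) and let $n\to\infty$. The second inequality of the theorem follows from $I(X_i;Z)\le\ln|V|$. □

Thus Gaussian sums cannot leak about the database without leaking about single records. The theorem also recovers, for these mechanisms, the two classical estimates of [6]. Since $I(X_i;Z)\le I(X;Z)$, it gives $I(X;Z)\le\rho u^2$. For independent records we have $\sum_iI(X_i;Z)\le I(X;Z)$, and Cauchy–Schwarz gives $I(X;Z)\le\rho u$.

## 6 Tightness

### 6.1 Mechanisms that meet the bounds

We first show that Theorem 3 is asymptotically exact for every sampling rate, noise level and integer order.

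**Proposition 1.** *Fix $q\in(0,1]$, $\sigma>0$ and an integer $\alpha\ge2$. There is a constant $c>0$ such that, with $|V|=\lceil e^{cT}\rceil$, suitable gradients and the uniform prior, DP-SGD satisfies*
$$\mathcal L(K,\pi)=(1-o(1))\,u\,\frac{\ln|V|+\Lambda(\alpha)}\alpha$$
*as $T\to\infty$, uniformly in $u$.*

*Proof.* Let $L=1-q+q\,e^{N/\sigma-1/(2\sigma^2)}$ with $N$ standard Gaussian, and let $\lambda(\beta)=\ln\mathbb EL^\beta$. This function is finite and strictly convex, with $\lambda(0)=\lambda(1)=0$. By (4), $\Lambda(\alpha)=T\lambda(\alpha)$. The function $c(\beta)=\beta\lambda'(\beta)-\lambda(\beta)$ is positive and strictly increasing for $\beta>0$. We take $c=c(\alpha)$.

Let the gradient of individual $i$ with value $v$ always be the basis vector $e_{i,v}$. The likelihood ratio of $x$ against pure noise is then $\prod_iR_{i,x_i}$. Under pure noise the $R_{i,v}$ are independent, and each is a product of $T$ independent copies of $L$. Hence $\mathcal L(K,\pi)=u\ln\mathbb E\max_vR_{1,v}$.

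Let $0<\beta<\alpha$. By Cramér's theorem,
$$\Pr[\ln R_{1,v}\ge T\lambda'(\beta)]=e^{-Tc(\beta)+o(T)} .$$
Since $c(\beta)<c$, this event occurs for some $v$ with probability tending to 1. Letting $\beta\to\alpha$, we obtain
$$\liminf_{T\to\infty}\frac{\mathcal L(K,\pi)}{uT}\ge\lambda'(\alpha)=\frac{c+\lambda(\alpha)}\alpha .$$
Theorem 3 gives the matching upper bound. □

For the other two bounds the extremal priors are correlated. The *family prior of size $m$*, for $m$ dividing $u$, splits the individuals into groups of size $m$. The members of a group share one uniform value, and different groups are independent.

**Proposition 2.** *Fix $\rho>0$. In each of the following cases there is a Gaussian sum with budget $\rho$ that has the stated property.*

1. *Fix $\eta>0$ and let $|V|\to\infty$. For the family prior of size $m=\lceil(1+\eta)\sqrt{\ln|V|/\rho}\,\rceil$, we have $I(X;Z)\ge(1-o(1))\,u\sqrt{\rho\ln|V|}/(1+\eta)$.*
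2. *Let $V=\{-1,1\}$ and $\alpha\ge2$, and let the gain reward guessing the record. For the family prior of size $m=\lceil\alpha/4\rceil$, we have $\gamma-\kappa=\Omega(\min\{1,\alpha\sqrt\rho\})$.*

*Proof.* For the first claim, release the histogram of each family, multiplied by $\sqrt{2\rho}$, with standard Gaussian noise. The true coordinate has mean $m\sqrt{2\rho}\ge(1+\eta)\sqrt{2\ln|V|}$. It is therefore the largest one with probability tending to 1. By Fano's inequality, each of the $u/m$ independent families contributes $(1-o(1))\ln|V|$.

For the second claim, release the sum of each family, multiplied by $\sqrt{2\rho}$, with standard Gaussian noise $N$. With probability at least $1-2(m-1)/\alpha\ge1/2$, the reference sample contains no relative of the target. In that case the output raises the probability of success from $1/2$ to $\Pr[N\le m\sqrt{2\rho}\,]$. Hence $\gamma-\kappa\ge\frac12\Pr[0\le N\le\alpha\sqrt{\rho/8}\,]$. □

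Since $\eta$ is arbitrary, the constant in Theorem 6 cannot be improved. For Gaussian sums and large $V$, plain duplication of records is, to first order, the correlation with the largest Shannon leakage.

### 6.2 Privacy parameters alone are not enough

The following construction is a variant of the coding arguments in [6, 9]. It uses Gaussian noise, but the query is not a sum.

**Proposition 3.** *Fix $V$, $\rho>0$ and $\alpha\ge2$, and let $u\to\infty$. There is a mechanism whose Rényi divergence between adjacent databases is at most $\beta\rho$ at every order $\beta$, and which has the following properties.*

1. *For some prior, $\mathcal L(K,\pi)=(1-o(1))\,u\ln|V|$.*
2. *For the same prior and the gain that rewards guessing the record, $\gamma\to1$ and $\kappa\to1/|V|$.*
3. *Under the uniform prior, all records are recovered with probability $e^{-o(u)}$.*

*Proof.* Let $r=\lceil2\sqrt{u\ln|V|/\rho}\,\rceil$, and let $d_h$ be the Hamming distance. Let $C\subseteq\mathcal X$ be a maximal set with pairwise distances at least $2r$. By maximality,
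$$|C|\ge\frac{|V|^u}{(u|V|)^{2r}}=|V|^ue^{-o(u)} .$$

For each $c\in C$, release $\max\{0,r-d_h(x,c)\}$ with independent Gaussian noise of variance $1/(2\rho)$. Between adjacent databases at most one of these numbers changes, and it changes by at most 1. This gives the privacy claim.

If $x\in C$, the largest output identifies $x$, except with probability $|C|e^{-\rho r^2/2}\le|V|^{-u}$. This proves the third property. Taking $\pi$ uniform on $C$, it also proves the first, and shows that $\gamma\to1$.

It remains to bound $\kappa$. Differentiating the average entropy of the records in $S_\theta$, as in the proof of Theorem 4, gives
$$\int_0^1\sum_i\Big(\ln|V|-H\big(X_i\mid X_{S_\theta\setminus\{i\}}\big)\Big)d\theta=u\ln|V|-H(X)=o(u).$$
The integrand is non-negative, so the average over $i$ of $\ln|V|-H(X_i\mid W_i)$ tends to 0. By Pinsker's inequality, $\kappa\to1/|V|$. □

Even pure differential privacy does not give the protection of Theorem 4. An $\epsilon$-differentially private mechanism obeys the Rényi bounds of budget $\epsilon^2/2$ [6]. For an additive mechanism with that budget and $\alpha=8$, Theorem 4 gives $\gamma-\kappa\le4\epsilon$.

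**Proposition 4.** *For every $\epsilon\in(0,1]$ there are a set of databases, a prior, gain functions and an $\epsilon$-differentially private mechanism such that $\gamma-\kappa\ge\sqrt\epsilon/9$ for $\alpha=8$.*

*Proof.* Let $m$ be the least odd integer with $m\ge8/\epsilon$, so that $m\le10/\epsilon$. Let $u$ be a large multiple of $2m$, and let $V$ be a finite field of characteristic 2 with at least $u$ elements. The prior is uniform on a Reed–Solomon code $C$ of dimension $u/2$. Any $u/2$ records are then independent and uniform, and distinct codewords are at distance more than $u/2$.

Fix a balanced map $\chi:V\to\{-1,1\}$, and let the gain reward guessing $\chi(X_i)$. The reference sample has rate at most $1/4$, so it has fewer than $u/2$ members with probability tending to 1. Hence $\kappa\to1/2$.

Split the individuals into blocks of size $m$. For $z\in\{-1,1\}^{u/m}$, let $C_z$ be the set of codewords for which $z$ lists the majority of $\chi$ in each block. The mechanism chooses $z$, among those with $C_z\neq\emptyset$, with probability proportional to $e^{-\epsilon d_h(x,C_z)/2}$. As an exponential mechanism [21], it is $\epsilon$-differentially private. On a codeword it errs with probability at most $2^{u/m}e^{-\epsilon u/4}\le e^{-\epsilon u/8}$.

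The majority of a block agrees with a given member with probability
$$\frac12+2^{-m}\binom{m-1}{(m-1)/2}\ge\frac12+\frac1{2\sqrt{2m}}>\frac12+\frac{\sqrt\epsilon}9 .$$
The claim follows for $u$ large enough. □

## 7 Case-studies

### 7.1 DP-SGD

Take $q=0.01$, $\sigma=2$ and $T=1000$, which corresponds to ten epochs, and suppose that every iterate is published. Evaluating (4) gives $\Lambda(10)<1.32$ and $\Lambda(30)<13.6$.

Suppose that each individual holds a 32-bit secret. By Theorem 3 with $\alpha=30$, the leakage is less than 1.8 bits per individual. This holds for every model, every database size, and every joint distribution of the secrets. In contrast, Proposition 3 shows that the Rényi parameters alone are compatible with a leakage approaching all 32 bits.

If the secrets are independent and uniform, Corollary 2 bounds by $2^{-30k}$ the probability of recovering $k$ given secrets.

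For an arbitrary prior, suppose that the reference sample with $\alpha=10$ allows a secret to be guessed with average probability $\kappa\le10^{-9}$. Since $\mathrm{kl}(\gamma\|\kappa)\ge\gamma\ln(1/\kappa)-\ln2$, Theorem 4 shows that the transcript raises this probability to at most $0.1$.

Theorem 3 also extends to batches of fixed size $qu$, drawn uniformly and independently in each round. These are Poisson batches conditioned on their most likely size, which has probability at least $1/(u+1)$. The density of the transcript therefore grows by a factor of at most $(u+1)^T$, and the leakage bound grows by $T\ln(u+1)$. For $u=10^6$ in our example, this adds about 0.02 bits per individual.

### 7.2 Correlated noise and query selection

Training with correlated noise [22] releases noisy linear combinations of the gradients computed so far. With a fixed participation schedule this is an instance of Example 1. Theorems 1–6 all apply, with $2\rho$ equal to the squared ratio between the total sensitivity and the noise level.

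An exponential mechanism whose quality function is a sum over the records has the form (2). If each individual's score ranges over an interval of length $\epsilon$, then $\tau_{ti}\le\epsilon^2/4$. Such rounds can be interleaved freely with Gaussian ones, and Theorems 1–5 apply. For $T$ such selections alone, Corollary 1 bounds the leakage by $u\epsilon\sqrt{T\ln|V|/2}$.

## 8 Conclusion and future work

We have shown that a leakage bound linear in the number of individuals, and valid for every prior, holds for additive mechanisms, and in particular for DP-SGD with Poisson sampling. The bound uses only the output of the standard accountant, although it is not a consequence of the privacy guarantee that the accountant certifies. It rests on a pointwise comparison between the mechanism and a random sample of the database.

Some questions remain open. Theorem 3 is exact only asymptotically, and we do not know the maximal leakage for a fixed alphabet and a fixed budget. Theorem 4 concerns the average individual, and says nothing about a particular one. Theorem 6 is proved only without sampling. Finally, Lemma 1 needs independent participation and the form (2), so it does not cover reshuffled batches or Laplace noise added to sums.

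## References

1. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind. Volume 8464 of LNCS, Springer (2014)
2. Alvim, M.S., Andrés, M.E., Chatzikokolakis, K., Palamidessi, C.: On the relation between differential privacy and quantitative information flow. In: Proc. of ICALP (2011)
3. Barthe, G., Köpf, B.: Information-theoretic bounds for differentially private mechanisms. In: Proc. of CSF (2011)
4. Kifer, D., Machanavajjhala, A.: No free lunch in data privacy. In: Proc. of SIGMOD (2011)
5. Abadi, M., Chu, A., Goodfellow, I., McMahan, H.B., Mironov, I., Talwar, K., Zhang, L.: Deep learning with differential privacy. In: Proc. of CCS (2016)
6. Bun, M., Steinke, T.: Concentrated differential privacy: simplifications, extensions, and lower bounds. In: Proc. of TCC (2016)
7. Rogers, R., Roth, A., Smith, A., Thakkar, O.: Max-information, differential privacy, and post-selection hypothesis testing. In: Proc. of FOCS (2016)
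8. Lampert, C.H., Cairney-Leeming, M., Zakerinia, H.: From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222 (2026)
9. De, A.: Lower bounds in differential privacy. In: Proc. of TCC (2012)
10. Balle, B., Cherubin, G., Hayes, J.: Reconstructing training data with informed adversaries. In: Proc. of S&P (2022)
11. Hayes, J., Mahloujifar, S., Balle, B.: Bounding training data reconstruction in DP-SGD. arXiv:2302.07225 (2023)
12. Steinke, T., Nasr, M., Jagielski, M.: Privacy auditing with one (1) training run. In: Proc. of NeurIPS (2023)
13. Fitzsimons, J.: Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418 (2026)
14. Alvim, M.S., Chatzikokolakis, K., Palamidessi, C., Smith, G.: Measuring information leakage using generalized gain functions. In: Proc. of CSF (2012)
15. Smith, G.: On the foundations of quantitative information flow. In: Proc. of FOSSACS (2009)
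16. Mironov, I., Talwar, K., Zhang, L.: Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530 (2019)
17. Gehrke, J., Lui, E., Pass, R.: Towards privacy for social networks: a zero-knowledge based definition of privacy. In: Proc. of TCC (2011)
18. Montanari, A.: Estimating random variables from random sparse observations. European Transactions on Telecommunications **19**(4) (2008)
19. Kadota, T.T., Zakai, M., Ziv, J.: Mutual information of the white Gaussian channel with and without feedback. IEEE Transactions on Information Theory **17**(4) (1971)
20. Russo, D., Zou, J.: Controlling bias in adaptive data analysis using information theory. In: Proc. of AISTATS (2016)
21. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proc. of FOCS (2007)
22. Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A., Xu, Z.: Practical and private (deep) learning without sampling or shuffling. In: Proc. of ICML (2021)
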